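# Data Processing for Geodesic Quantum $f$-Divergences beyond Operator Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Capel and Costa Rico proved the data-processing inequality (DPI) for the geodesic quantum $f$-divergences $D_f^t$ with operator-convex $f$. They asked for the largest class of generators with this property at a fixed $0<t<1$. Working with invertible states in finite dimensions, we show that this class is strictly larger for every such $t$.

Our first main result is DPI for an infinite-dimensional family of further generators. For $0<\beta<1$, the function $x^{-t/(1-t)}+x^{-\beta}$ may be perturbed by any real function that is holomorphic in the sector $|\arg z|<\pi(1-t)$ and bounded there by a small multiple of each of the two powers. Our second main result characterizes DPI for arbitrary $f$ by holomorphy in this sector, whose angle is sharp, together with sign conditions on an explicit family of functions indexed by matrices. Our third main result gives scalar criteria in special cases. In particular, a generator bounded above near zero satisfies DPI only if it is operator convex, and every geodesic Rényi divergence of order above two violates DPI on a qubit.

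## 1 Introduction

A classical $f$-divergence decreases under stochastic maps precisely when its generator $f$ is convex. For quantum states there are many extensions of the same classical quantity, and the known proofs of data processing usually ask more of $f$. Both the standard divergences of Petz [13] and the maximal divergences of Matsumoto [11] are monotone under channels when $f$ is operator convex. Their theory is developed in [8, 9], and the question whether this hypothesis is needed for the standard divergence is raised in [9, Remark 4.6].

Capel and Costa Rico [5] connected these two constructions by the geodesic $f$-divergences
$$
D_f^t(\rho\Vert\sigma)=\big\langle\sigma^{1/2},f(\Gamma_t)[\sigma^{1/2}]\big\rangle_{\rm HS},
\qquad
\Gamma_t[X]=\rho^{1-t}X\sigma^{-1/2}\rho^t\sigma^{-1/2}.
\tag{1}
$$
Their main theorem [5, Theorem 6.2] states that
$$
D_f^t(\Phi(\rho)\Vert\Phi(\sigma))\le D_f^t(\rho\Vert\sigma)
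\tag{2}
$$
for every channel $\Phi$, every $t\in[0,1]$, and every operator-convex $f:[0,\infty)\to\mathbb R$. In [5, Section 12.1, Problem 2] they ask which generators satisfy (2) at a fixed interior $t$, and whether any Rényi order above two does.

Since then, Buscemi [4] has obtained $D_f^t$ from a classical variational principle, again for operator-convex $f$. Roy [15] has described the additive monotone extensions of each classical Rényi divergence, a problem that does not involve general generators. Outside the operator-convex range, the principal known example is the sandwiched Rényi divergence [12, 18], which is monotone at all orders above one [2, 7].

We show that for interior $t$ the condition on the generator depends on $t$. An operator-convex function continues analytically to the whole slit plane, whereas (2) is governed by a smaller sector.

**Standing convention.** The parameter satisfies $0<t<1$. All spaces are finite dimensional, and all input and output states are invertible.

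### 1.1 Main results

Let $\mathfrak D_t$ be the set of all functions $f:(0,\infty)\to\mathbb R$ that satisfy (2) for all states and channels in all dimensions. No regularity is assumed. We put
$$
\tau=\frac t{1-t},\qquad a=1+\tau=\frac1{1-t},\qquad \gamma=\pi(1-t),\qquad
\Sigma_t=\{z\ne0:|\arg z|<\gamma\}.
$$

**Data processing beyond operator convexity.** For $0<\beta<1$ there is $\varepsilon_0=\varepsilon_0(t,\beta)>0$ with the following property. If $f_0$ is operator convex, $c\ge0$, and $k$ is holomorphic in $\Sigma_t$ and real on $(0,\infty)$, then
$$
\boxed{\ |k(z)|\le c\,\varepsilon_0\min\{|z|^{-\tau},|z|^{-\beta}\}\ \text{on }\Sigma_t
\ \Longrightarrow\ f_0+c(x^{-\tau}+x^{-\beta})+k\in\mathfrak D_t.\ }
$$
This is Theorem 4.2, and its case $c=0$ is the theorem of [5]. The power $x^{-\tau}$ by itself gives a sandwiched Rényi trace functional, whose DPI is known. What is new is the perturbation $k$, which may have branch points on the boundary of $\Sigma_t$.

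**An exact criterion.** Every $f\in\mathfrak D_t$ extends holomorphically to $\Sigma_t$, and the angle cannot be increased. Membership in $\mathfrak D_t$ is equivalent to this extension together with two sign conditions on the functions (11) below (Theorem 5.3). The main tool is a general criterion that decides joint convexity from second derivatives in one argument (Theorem 3.1).

**Scalar criteria.** In three situations no matrices remain in the answer (Theorems 6.1 and 6.3).

1. If $f$ is bounded above near zero, then $f\in\mathfrak D_t$ exactly when $f$ is operator convex.
2. If $t<1/2$, then $x^{-\tau}\pm\varepsilon k\in\mathfrak D_t$ for some $\varepsilon>0$ exactly when, after an affine function is subtracted from $k$, the function $z^\tau k(z)$ is bounded and holomorphic in $\Sigma_t$.
3. A function analytic at $0$ and at $\infty$ is a difference of two elements of $\mathfrak D_t$ exactly when it is bounded and holomorphic in $\Sigma_t$.

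We also find all power generators in $\mathfrak D_t$, and show that no cone $\mathfrak D_t$ contains another. Finally, we extend the Petz equality criterion of [5] to the new generators with $c>0$, provided the bound on $k$ holds with a constant smaller than $\varepsilon_0$.

## 2 Preliminaries

### 2.1 A trace formula

We use (1) for positive definite matrices of arbitrary trace. Throughout, $g(y)=yf(1/y)$ is the transpose of $f$, and $\widetilde{\mathfrak D}_t$ is the set of transposes of elements of $\mathfrak D_t$. Transposition preserves operator convexity [8, Appendix A]. To a pair $(\rho,\sigma)$ we attach
$$
P=\rho^{1-t}=\sum_p pE_p,\qquad Y=\rho^{-t/2}\sigma\rho^{-t/2},\qquad h_p(y)=p^ag(y/p),
$$
where the $E_p$ are the spectral projections of $P$. Every pair $P,Y>0$ arises in this way. Equivalent forms of the next identity appear in [5, proof of Theorem 5.10] and [4, Section 4.3].

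**Lemma 2.1 (Trace formula).** *One has*
$$
D_f^t(\rho\Vert\sigma)=\sum_p\operatorname{Tr}E_p\,h_p(Y).
\tag{3}
$$
*If $f$ is smooth, this is a smooth function of $(\rho,\sigma)$.*

*Proof.* Put $Z=\rho^{-t/2}\sigma^{1/2}$. Then $Y=ZZ^*$ and $\Gamma_t[X]=PX(Z^*Z)^{-1}$, so
$$
D_f^t=\sum_p\operatorname{Tr}E_p\,\rho^{t/2}Zf\big(p(Z^*Z)^{-1}\big)Z^*\rho^{t/2}
=\sum_pp^{a-1}\operatorname{Tr}E_p\,Yf(pY^{-1}).
$$
This is (3).

Near a given pair, only the values of $g$ on a compact interval matter. There $g(y)=\int\hat g(\omega)y^{i\omega}\,d\omega$ for a Schwartz function $\hat g$, and so $D_f^t=\int\hat g(\omega)\operatorname{Tr}(P^{a-i\omega}Y^{i\omega})\,d\omega$. By Duhamel's formula, each derivative of the trace grows at most polynomially in $\omega$. ∎

For $f(x)=x^{-\tau}$ we have $h_p(y)=y^a$ for every $p$. Hence
$$
D^t_{x^{-\tau}}(\rho\Vert\sigma)=\operatorname{Tr}\big(\rho^{\frac{1-a}{2a}}\sigma\rho^{\frac{1-a}{2a}}\big)^a=:\widetilde Q_a(\sigma\Vert\rho),
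\tag{4}
$$
the sandwiched trace functional of order $a$. The same functional enters the formula for the geodesic relative entropy in [5, Section 4.4].

### 2.2 The data-processing cone

By (3), $D_f^t$ is invariant under simultaneous unitary conjugation, additive over direct sums, and positively homogeneous of degree one. The next lemma is the usual consequence of these properties; see, for instance, [7].

**Lemma 2.2 (DPI and convexity).** *A function $f$ lies in $\mathfrak D_t$ if and only if $D_f^t$ is jointly convex on positive definite pairs of every size.*

*Proof.* Let $f\in\mathfrak D_t$. For small $c>0$, apply (2) to $c\rho\oplus(1-c\operatorname{Tr}\rho)$ and $c\sigma\oplus(1-c\operatorname{Tr}\sigma)$, with $\Phi$ acting on the first block. This gives (2) without trace constraints. Tracing out the label of a direct sum then gives subadditivity, and hence convexity.

Conversely, additivity and homogeneity show that $D_f^t$ is unchanged when both arguments are tensored with an invertible state. Convexity and averaging over the Weyl unitaries therefore give (2) for partial traces. Every channel has the form $X\mapsto\operatorname{Tr}_EU(X\otimes\omega)U^*$. Approximate $\omega$ by invertible states and use the continuity of a convex function on an open set. ∎

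Thus every $g\in\widetilde{\mathfrak D}_t$ is convex. The cone $\widetilde{\mathfrak D}_t$ contains all affine functions. It is invariant under the dilations $g\mapsto g(c\,\cdot)$, which amount to $\sigma\mapsto c\sigma$. Since (3) involves finitely many values of $g$, the cone is closed under pointwise limits and convergent positive mixtures. The same statements hold for $\mathfrak D_t$. Applying [5, Theorem 6.2] to $f(\cdot+\delta)$ and letting $\delta\downarrow0$, we see that $\mathfrak D_t$ contains every operator-convex function on $(0,\infty)$.

We call a real function $g$ *regular* if $s\mapsto g(e^s)$ extends to an entire function of at most exponential growth on each horizontal strip. Let $\phi_\delta$ be the centered Gaussian density of variance $\delta$. If $g$ is continuous and grows at most polynomially at $0$ and $\infty$, then
$$
g_\delta(y)=\int_{\mathbb R} g(e^sy)\phi_\delta(s)\,ds=\int_{\mathbb R} g(e^s)\phi_\delta(s-\log y)\,ds
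\tag{5}
$$
is regular, and $g_\delta\to g$ pointwise as $\delta\downarrow0$.

### 2.3 Stieltjes functions

A function $G:(0,\infty)\to[0,\infty)$ is a *Stieltjes function* if
$$
G(\lambda)=\int_{[0,1]}\frac{d\mu(s)}{\ell_s(\lambda)},\qquad \ell_s(\lambda)=s+(1-s)\lambda,
\tag{6}
$$
for a finite positive measure $\mu$. The measure is unique even among complex measures, because the expansion at $\lambda=1$ determines its moments.

By Löwner's theorem, a nonnegative $G$ is Stieltjes if and only if it is operator monotone decreasing. Equivalently, it extends holomorphically to $\mathbb C\setminus(-\infty,0]$ with $\operatorname{Im}G\le0$ in the upper half-plane. We also use that a positive operator-concave function on $(0,\infty)$ is operator monotone. These facts can be found in [3, Chapter V] and [16].

## 3 Joint convexity from one argument

### 3.1 A general criterion

Let $F$ be a real function on pairs of positive definite matrices of equal but arbitrary size. We call $F$ *admissible* if it is $C^2$, invariant under simultaneous unitary conjugation, additive over direct sums, and positively homogeneous of degree one. For two pairs $(\rho,\sigma)$, $(\rho',\sigma')$ and a rectangular matrix $S$, we define
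$$
G_S(\lambda)=\frac12\frac{d^2}{d\varepsilon^2}\Big|_{\varepsilon=0}
F\big(\rho\oplus\lambda\rho',\,(\sigma\oplus\lambda\sigma')+\varepsilon\widehat S\big),
\qquad
\widehat S=\begin{pmatrix}0&S\\S^*&0\end{pmatrix}.
\tag{7}
$$
Only the second argument is differentiated.

**Theorem 3.1 (One-argument criterion).** *An admissible $F$ is jointly convex in every size if and only if all the functions $G_S$ are Stieltjes functions.*

The necessity part parallels Petz's classification of monotone metrics [14], and its last step is taken from Ando and Hiai [1, Theorem 3.1]. Proving trace convexity through half-plane mapping properties goes back to Epstein [6].

*Proof.* Suppose that $F$ is jointly convex. For a matrix $T>0$ and a vector $\xi$,
$$
\begin{aligned}
&F\big(\rho\oplus(\rho'\otimes T),\,(\sigma\oplus(\sigma'\otimes T))+\varepsilon\,\widehat{S\otimes\xi^*}\big)\\
&\qquad=F(\rho,\sigma)+F(\rho',\sigma')\operatorname{Tr}T+\varepsilon^2\langle\xi,G_S(T)\xi\rangle+o(\varepsilon^2).
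\end{aligned}
$$
To see this, diagonalize $T$. The left side is invariant under independent phase changes of the coordinates $\xi_i$. So there is no linear term, and the quadratic term is a combination of the $|\xi_i|^2$. Additivity identifies its coefficients.

The arguments of $F$ and the zeroth-order term are affine in $(T,\xi)$. Hence $\langle\xi,G_S(T)\xi\rangle$ is jointly convex, and in particular $G_S\ge0$. For each vector $\eta$, it follows that
$$
-\langle\eta,(G_S(T)+I)^{-1}\eta\rangle=\min_\xi\big\{\langle\xi,(G_S(T)+I)\xi\rangle-2\operatorname{Re}\langle\eta,\xi\rangle\big\}
$$
is convex in $T$. Thus $1/(G_S+1)$ is operator concave, hence operator monotone, and $G_S$ is Stieltjes.

For the converse, take $(\rho',\sigma')=(\rho,\sigma)$ and Hermitian $R,S$. Put $\rho_\lambda=\rho\oplus\lambda\rho$ and $\sigma_\lambda=\sigma\oplus\lambda\sigma$. Let $H(\lambda)$ be the coefficient of $\varepsilon^2$ in $F(\rho_\lambda+\varepsilon\widehat R,\sigma_\lambda+\varepsilon\widehat S)$. This is a continuous function on $(0,\infty)$.

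At $\lambda=1$ the perturbed pair is unitarily equivalent to the direct sum of the two pairs $(\rho\pm\varepsilon R,\sigma\pm\varepsilon S)$. So $H(1)$ is the second derivative of $F$ at $(\rho,\sigma)$ in the direction $(R,S)$. We must show that $H(1)\ge0$.

**Step 1.** We rotate away the perturbation of the first argument. Let $r_i$ be the eigenvalues of $\rho$, and put $\mathcal Z=\{r_i/r_j\}\subset(0,\infty)$. For $\lambda\notin\mathcal Z$, define $J=J(\lambda)$ and $W=W(\lambda)$ by
$$
\rho J-\lambda J\rho=R,\qquad W=S-\sigma J+\lambda J\sigma .
$$
In an eigenbasis of $\rho$ we have $J_{ij}=R_{ij}/(r_i-\lambda r_j)$. Both $J$ and $W$ are therefore rational, and their poles are simple and lie in $\mathcal Z$. Moreover, $J(\infty)=0$ and $W(\infty)$ is finite.

For $\lambda>0$, the skew-Hermitian matrix $\mathsf J=\left(\begin{smallmatrix}0&J\\-J^*&0\end{smallmatrix}\right)$ satisfies $[\mathsf J,\rho_\lambda]=-\widehat R$ and $[\mathsf J,\sigma_\lambda]=\widehat W-\widehat S$. Up to $O(\varepsilon^3)$, conjugation by $e^{\varepsilon\mathsf J}$ turns the perturbed pair into
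$$
\Big(\rho_\lambda+\tfrac{\varepsilon^2}2[\mathsf J,\widehat R],\ \ \sigma_\lambda+\varepsilon\widehat W+\tfrac{\varepsilon^2}2[\mathsf J,\widehat S+\widehat W]\Big).
$$
Let $(A,B)$ be the gradient of $F$ at $(\rho,\sigma)$. The gradient at $(\rho_\lambda,\sigma_\lambda)$ is block diagonal, by invariance under $I\oplus(-I)$. By additivity and homogeneity it equals $(A\oplus A,B\oplus B)$. Consequently,
$$
H(\lambda)=G_{W(\lambda)}(\lambda)+\tfrac12\operatorname{Tr}(A\oplus A)[\mathsf J,\widehat R]+\tfrac12\operatorname{Tr}(B\oplus B)[\mathsf J,\widehat S+\widehat W].
\tag{8}
$$
Let $\mathcal R$ be the finite-dimensional space spanned by $(\lambda-c)^{-1}$ and $(\lambda-c)^{-2}$ for $c\in\mathcal Z$. The last two terms in (8) belong to $\mathcal R$.

**Step 2.** We show that the rational terms cancel. The quadratic form $V\mapsto G_V(\lambda)$ is invariant under phases, so it is Hermitian. Polarization and uniqueness in (6) give a measure $M$, with positive semidefinite values on Hilbert–Schmidt space, such that
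$$
G_V(\lambda)=\int_{[0,1]}\frac{\langle V,dM(s)V\rangle}{\ell_s(\lambda)}\qquad\text{for all }V.
$$

Let $\lambda_s=-s/(1-s)$ be the zero of $\ell_s$, with $\lambda_1=\infty$. If $q\in\mathbb C+\mathcal R$, then
$$
\lambda\longmapsto\frac{q(\lambda)-q(\lambda_s)}{\ell_s(\lambda)}
$$
has no poles other than those of $q$ and vanishes at infinity. It therefore lies in $\mathcal R$, and it depends continuously on $s\in[0,1]$. For real $\lambda$, the product of an entry of $W(\lambda)$ and the conjugate of another entry belongs to $\mathbb C+\mathcal R$. Integrating against the entries of $M$ and using (8), we find that the two sides of
$$
H(\lambda)=\int_{[0,1]}\frac{\langle W(\lambda_s),dM(s)\,W(\lambda_s)\rangle}{\ell_s(\lambda)}
\tag{9}
$$
differ by an element of $\mathcal R$ on $(0,\infty)\setminus\mathcal Z$.

Both sides are continuous on $(0,\infty)$, whereas a nonzero element of $\mathcal R$ has a pole there. Hence (9) holds, and $H(1)\ge0$. ∎

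### 3.2 The geodesic case

We now compute (7) for $F=D_f^t$ with $f$ smooth. Let $(P,Y)$ and $(P',Y')$ correspond to the two pairs. Choose orthonormal eigenbases with $Ye_j=y_je_j$ and $Y'e_i'=v_ie_i'$, and put $X=\rho^{-t/2}S\rho'^{-t/2}$. For a vector $x=\sum_jx_je_j$, set
$$
m_g(w;x)=\sum_p\sum_{j,l}h_p^{[2]}(y_j,w,y_l)\,\overline{x_j}\,\langle e_j,E_pe_l\rangle\,x_l,
\tag{10}
$$
where $h^{[2]}$ is the second divided difference. Define $m_g'$ in the same way from $(P',Y')$, and put
$$
\boxed{\ \mathcal G_g(z)=z^{1-a}\sum_im_g(zv_i;Xe_i')+z^{-1}\sum_jm_g'(y_j/z;X^*e_j).\ }
\tag{11}
$$
We refer to $(P,Y,P',Y',X)$ as the *data*.

**Proposition 3.2 (Smooth generators).** *A smooth $f$ belongs to $\mathfrak D_t$ if and only if $\lambda\mapsto\mathcal G_g(\lambda^{1/a})$ is Stieltjes for all data.*

*Proof.* Put $\lambda=z^a$. The pair in (7) corresponds to $P\oplus zP'$ and $(Y\oplus zY')+\varepsilon z^{(1-a)/2}\widehat X$. For a Hermitian matrix with eigenvalues $\mu_j$ and spectral projections $Q_j$, the second-order term of the functional calculus in a direction $V$ is
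$$
\sum_{j,i,l}h^{[2]}(\mu_j,\mu_i,\mu_l)\,Q_jVQ_iVQ_l .
$$
We insert this into (3). The first diagonal block gives the first sum in (11). The second block gives the second sum, because $h_{zq}^{[2]}(zv,y,zv')=z^{a-2}h_q^{[2]}(v,y/z,v')$. Thus $G_S(z^a)=\mathcal G_g(z)$, and the claim follows from Lemmas 2.1 and 2.2 and Theorem 3.1. ∎

The map $z\mapsto z^a$ sends $\Sigma_t$ conformally onto the slit plane, which explains the sector. Put $\zeta=e^{i\gamma}$. For regular $g$ and $u>0$, define
$$
n_g(u;x)=\operatorname{Im}\big[\zeta\,m_g(\zeta u;x)\big],
$$
and define $n_g'$ likewise. Since $\zeta^{1-a}=-\zeta$ and $m_g(\bar w;x)=\overline{m_g(w;x)}$, the values on the boundary ray satisfy
$$
\mathcal B_g(r):=-\operatorname{Im}\mathcal G_g(r\zeta)=r^{1-a}\sum_in_g(rv_i;Xe_i')+r^{-1}\sum_jn_g'(y_j/r;X^*e_j).
\tag{12}
$$
By Proposition 3.2, $\mathcal B_g\ge0$ for every regular $g\in\widetilde{\mathfrak D}_t$.

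## 4 Data processing beyond operator convexity

### 4.1 An estimate on the boundary ray

We first bound the contribution of a perturbation to (12), with a constant independent of the dimension.

**Lemma 4.1 (Boundary estimate).** *Let $1<b<2$. Then $n_{y^b}\ge0$. Moreover, there is $C=C(t,b)$ such that every regular $\kappa$ with $|\kappa(y)|\le\min\{|y|^a,|y|^b\}$ on $\Sigma_t$ satisfies*
$$
|n_\kappa(u;x)|\le C\Big[n_{y^b}(u;x)+\big\langle x,(Y^a+u^a)(Y+u)^{-2}x\big\rangle\Big]
$$
*for all $P,Y>0$, all $u>0$, and all vectors $x$.*

*Proof.* We repeatedly use $|re^{i\theta}-u|\ge|\sin(\theta/2)|(r+u)$.

**Step 1.** With $c_b=\sin(\pi(b-1))/\pi>0$, the integral representation of the power function gives
$$
(y^b)^{[2]}(y,w,y')=c_b\int_0^\infty\frac{s^b\,ds}{(y+s)(w+s)(y'+s)}.
$$
For this generator $h_p=p^{a-b}y^b$. Also $\operatorname{Im}[\zeta/(\zeta u+s)]=s\sin\gamma/|\zeta u+s|^2$. Therefore
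$$
n_{y^b}(u;x)\ge c_b\sin\gamma\int_0^\infty\frac{s^{b+1}}{(s+u)^2}\,\big\|P^{(a-b)/2}(Y+s)^{-1}x\big\|^2ds\ge0.
\tag{13}
$$

**Step 2.** For $\xi\in\overline{\Sigma_t}\setminus\{0\}$, put
$$
K(\xi)=P^a\kappa(\xi P^{-1}),\qquad q(\xi)=\big\langle(\bar\xi-Y)^{-1}x,\,K(\xi)(\xi-Y)^{-1}x\big\rangle,
$$
the latter away from the spectrum of $Y$. The matrix $K(\xi)$ is normal, and the hypothesis gives
$$
|K(\xi)|\le|\xi|^aI,\qquad |K(\xi)|\le|\xi|^bP^{a-b}.
\tag{14}
$$
Let $\mathcal C$ be the positively oriented boundary of $\{|\arg\xi|<\gamma/2\}$. The points $w=\zeta u$ and $w=\bar\zeta u$ lie outside this smaller sector. For them, the residue formula for divided differences gives
$$
m_\kappa(w;x)=q(w)+\frac1{2\pi i}\int_{\mathcal C}\frac{q(\xi)}{\xi-w}\,d\xi .
$$
The arc at infinity does not contribute because $b<2$. Combining the two choices of $w$, we obtain
$$
n_\kappa(u;x)=\operatorname{Im}[\zeta q(\zeta u)]+\frac{\sin\gamma}{2\pi i}\int_{\mathcal C}\frac{\xi\,q(\xi)\,d\xi}{(\xi-\zeta u)(\xi-\bar\zeta u)}.
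$$
By the first bound in (14),
$$
|n_\kappa(u;x)|\le Cu^a\langle x,(Y+u)^{-2}x\rangle+C\sum_\pm\int_0^\infty\frac{r\,|q(re^{\pm i\gamma/2})|}{(r+u)^2}\,dr.
\tag{15}
$$

**Step 3.** We compare the complex resolvents in $q$ with the real ones in (13). Let $N$ be the least integer exceeding $a/2$, and put $\Pi(s)=\prod_{\nu=1}^Ns/(s+\nu)$. For $\eta=re^{\pm i\gamma/2}$,
$$
\frac1{\eta-y}=\sum_{\nu=1}^N\frac{c_\nu^\pm}{y+\nu r}+\frac{\Pi(y/r)}{\Pi(\eta/r)(\eta-y)}.
\tag{16}
$$
Indeed, the left side minus the last term is rational in $y$, vanishes at infinity, and has only simple poles, at the points $-\nu r$. By scaling, the coefficients $c_\nu^\pm$ do not depend on $r$. For $y>0$ the last term has modulus at most $Cy^N(y+r)^{-N-1}$.

Let $\xi\in\mathcal C$ and $r=|\xi|$. Normality of $K(\xi)$ gives
$$
|q(\xi)|\le\tfrac12\sum_{\eta\in\{\xi,\bar\xi\}}\big\||K(\xi)|^{1/2}(\eta-Y)^{-1}x\big\|^2 .
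$$
We insert (16), using the second bound in (14) on the sum and the first on the remainder. This yields
$$
|q(\xi)|\le Cr^b\sum_{\nu=1}^N\big\|P^{(a-b)/2}(Y+\nu r)^{-1}x\big\|^2+Cr^a\big\langle x,Y^{2N}(Y+r)^{-2N-2}x\big\rangle .
$$
After the substitution $s=\nu r$, (13) shows that the sum contributes at most $Cn_{y^b}(u;x)$ to (15). For the other term, the substitution $r=ys$ gives
$$
\int_0^\infty\frac{r^{a+1}y^{2N}\,dr}{(r+u)^2(y+r)^{2N+2}}
\le\frac{y^a}{(y+u)^2}\int_0^\infty\frac{s^{a+1}\,ds}{\min\{s,1\}^2(1+s)^{2N+2}}.
$$
The last integral is finite because $0<a<2N$. This term therefore contributes at most $C\langle x,Y^a(Y+u)^{-2}x\rangle$. ∎

### 4.2 The enlarged class

The second term in Lemma 4.1 has the size of the boundary contribution of the sandwiched functional (4), which can therefore absorb it.

**Theorem 4.2 (Data processing beyond operator convexity).** *For $0<t<1$ and $0<\beta<1$ there is $\varepsilon_0=\varepsilon_0(t,\beta)>0$ with the following property. Let $f_0$ be operator convex on $(0,\infty)$ and let $c\ge0$. Let $k$ be holomorphic in $\Sigma_t$ and real on $(0,\infty)$, with*
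$$
|k(z)|\le c\,\varepsilon_0\min\{|z|^{-\tau},|z|^{-\beta}\},\qquad z\in\Sigma_t.
\tag{17}
$$
*Then $f=f_0+c(x^{-\tau}+x^{-\beta})+k$ satisfies (2) for all channels and invertible states in all finite dimensions.*

*Proof.* By Section 2.2 we may take $f_0=0$ and $c=1$. With $b=1+\beta$, the transpose is then $g=y^a+y^b+\varepsilon_0\kappa$, where $|\kappa(y)|\le\min\{|y|^a,|y|^b\}$ on $\Sigma_t$.

The two expressions in (5) for $\kappa_\delta$ agree on $\Sigma_t$ by the identity theorem. The first one shows that $e^{-\delta\max\{a,b\}^2/2}\kappa_\delta$ obeys the same bound as $\kappa$. Since the cone is closed, we may assume that $\kappa$ is regular.

Fix the data, and write $X_{ji}=\langle e_j,Xe_i'\rangle$. For the generator $y^a$, the function $h_p$ does not depend on $p$. The identity $h^{[2]}(y,y,w)+h^{[2]}(w,w,y)=(h'(y)-h'(w))/(y-w)$ then turns (11) into
$$
\mathcal G_{y^a}(z)=a\,z^{1-a}\sum_{j,i}|X_{ji}|^2\,\frac{y_j^{a-1}-(zv_i)^{a-1}}{y_j-zv_i}.
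$$
The scalar kernel here is that of the sandwiched metric studied in [17]. Taking imaginary parts at $z=r\zeta$ gives
$$
\mathcal B_{y^a}(r)=a\sin\gamma\;r^{1-a}\sum_{j,i}|X_{ji}|^2\frac{y_j^a+(rv_i)^a}{|y_j-\zeta rv_i|^2}\ \ge\ a\sin\gamma\;\Delta(r),
$$
where
$$
\Delta(r)=r^{1-a}\sum_{j,i}|X_{ji}|^2\frac{y_j^a+(rv_i)^a}{(y_j+rv_i)^2}.
$$

Now apply Lemma 4.1 to every term of (12). In each of the two sums, the second terms of the lemma add up to exactly $\Delta(r)$. Hence
$$
|\mathcal B_\kappa|\le C(\mathcal B_{y^b}+2\Delta)\le C'(\mathcal B_{y^a}+\mathcal B_{y^b}),
$$
with $C'=C'(t,\beta)$. For $\varepsilon_0=1/C'$ we obtain $\mathcal B_g\ge0$.

It remains to pass from the boundary to the interior. In the closed sector, $m_g(w;x)$ and $m_g'(w;x)$ are bounded as $w\to0$. As $w\to\infty$ they are $O(|w|^{\max\{a,b\}-2})=o(|w|^{a-1})$. By (11), the function $G(\lambda)=\mathcal G_g(\lambda^{1/a})$ is therefore $o(1)$ at infinity and $o(1/|\lambda|)$ at zero, uniformly in the slit plane. Cauchy's formula on a keyhole contour gives
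$$
G(\lambda)=\frac1\pi\int_0^\infty\frac{\mathcal B_g(s^{1/a})}{\lambda+s}\,ds,\qquad\lambda>0.
$$
Thus $G$ is Stieltjes, and Proposition 3.2 applies. ∎

**Example 4.3 (Branch points on the boundary).** On $\Sigma_t$ we have $|1+z|\ge\cos(\gamma/2)(1+|z|)$, and the polynomial $(z-\zeta)(z-\bar\zeta)$ has no zero. For small $\eta>0$, Theorem 4.2 therefore gives
$$
f_{t,\beta}(x)=x^{-\tau}+x^{-\beta}+\eta\,\frac{(x^2-2x\cos\gamma+1)^{1/2}}{(1+x)^{\tau+2}}\in\mathfrak D_t .
$$
This function has branch points at $\zeta$ and $\bar\zeta$. Powers and operator-convex functions are holomorphic in the slit plane, so $f_{t,\beta}$ lies outside their linear span.

## 5 Analytic continuation of the generators

We turn to necessary conditions. In this section, $C$ and $N$ depend only on $t$ and may change from line to line.

**Lemma 5.1 (Comparison of second derivatives).** *Every smooth $g\in\widetilde{\mathfrak D}_t$ satisfies, for $y,r>0$,*
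$$
yg''(y)\le C\int_{y/2}^{2y}g''(u)\,du,\qquad g''(ry)\le C(r^N+r^{-N})\,g''(y).
\tag{18}
$$

*Proof.* For the scalar data $P=P'=X=1$ and $Y=Y'=y$,
$$
\mathcal G_g(z)=z^{1-a}g^{[2]}(y,y,zy)+z^{-1}g^{[2]}(y,y,y/z),\qquad\mathcal G_g(1)=g''(y).
\tag{19}
$$
By (6), $z^{-a}g''(y)\le\mathcal G_g(z)\le g''(y)$ for $z\ge1$. Recall that $g''\ge0$ and
$$
g^{[2]}(y,y,w)=(w-y)^{-2}\int_y^w(w-u)g''(u)\,du .
$$
The lower bound at $z=2$ gives the first inequality in (18). The upper bound at $z=8$ gives $\int_{y/4}^{4y}g''\le Cyg''(y)$. Together they imply $g''(y')\le Cg''(y)$ for $y/2\le y'\le2y$, and iteration gives the second inequality. ∎

The next lemma uses noncommuting $P$ and $Y$ to test a boundary value of $g$ against every complex phase.

**Lemma 5.2 (Bound in the sector).** *Let $g\in\widetilde{\mathfrak D}_t$ be regular, with $g(1)=g'(1)=0$. Then*
$$
|g(e^s)|\le Cg''(1)\,e^{(\operatorname{Re}s)^2},\qquad|\operatorname{Im}s|\le\gamma .
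$$

*Proof.* By Lemma 5.1, each of $|g|,|g'|,|g''|$ is at most $Cg''(1)(y^N+y^{-N})$ on $(0,\infty)$. Consider the average
$$
h_*(y)=\int_{\mathbb R} h_{e^s}(y)\phi_1(s)\,ds=y^a\int_{\mathbb R} e^{-as}g(e^s)\phi_1(\log y-s)\,ds .
$$
The two expressions agree on the slit plane by the identity theorem, and the second uses only real arguments of $g$. On any fixed compact subset of the slit plane, $h_*$ and its divided differences are therefore $O(g''(1))$, with constants independent of $g$.

Let $E$ be the $2\times2$ projection with all entries $1/2$. Take the data
$$
Y=\operatorname{diag}(1,2),\quad P=E+p(I-E),\quad Y'=1,\quad P'=p,\quad X=x\in\mathbb C^2 .
$$
The inequality $\mathcal B_g(1)\ge0$ reads
$$
\operatorname{Im}\,\zeta\Big[\sum_{j,l=1}^2\overline{x_j}x_l\Big(g^{[2]}(j,\zeta,l)E_{jl}+h_p^{[2]}(j,\zeta,l)(I-E)_{jl}\Big)+\sum_{j=1}^2|x_j|^2h_p^{[2]}(1,j\zeta,1)\Big]\ge0 .
$$
Averaging over $p=e^s$ replaces $h_p$ by $h_*$. Moreover,
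$$
g^{[2]}(j,\zeta,l)=\frac{g(\zeta)}{(\zeta-j)(\zeta-l)}+O(g''(1)).
$$
It follows that
$$
\operatorname{Im}\Big[\zeta g(\zeta)\;\overline{\sum_j\frac{x_j}{\bar\zeta-j}}\;\sum_l\frac{x_l}{\zeta-l}\Big]\ge-C\|x\|^2g''(1).
$$
The two linear functionals of $x$ are independent, because $(\zeta-2)/(\zeta-1)$ is not real. We can thus choose four vectors $x$, depending only on $t$, for which the factor multiplying $\zeta g(\zeta)$ equals $1,-1,i,-i$. This proves $|g(\zeta)|\le Cg''(1)$.

Apply this bound to $g(v\,\cdot)$ minus its tangent at $1$. We obtain
$$
|g(\bar\zeta v)|=|g(\zeta v)|\le|g(v)|+2v|g'(v)|+Cv^2g''(v)\le Cg''(1)(v^N+v^{-N}).
$$
So $e^{-s^2}g(e^s)$ is bounded by $Cg''(1)$ on the edges of the strip $|\operatorname{Im}s|\le\gamma$. By regularity it tends to zero at both ends, and the maximum principle completes the proof. ∎

**Theorem 5.3 (Characterization of the data-processing cone).** *Let $0<t<1$, and let $f:(0,\infty)\to\mathbb R$ be arbitrary, with transpose $g$. Then $f\in\mathfrak D_t$ if and only if both of the following hold:*

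*(i) $f$ extends holomorphically to $\Sigma_t$;*

*(ii) for all data, the function (11) satisfies $\mathcal G_g(z)\ge0$ for $z>0$, and $\operatorname{Im}\mathcal G_g(z)\le0$ for $0<\arg z<\pi(1-t)$.*

*In that case,*
$$
|f(z)-f(r)-f'(r)(z-r)|\le C\,r^2f''(r),\qquad z\in\Sigma_t,\quad r=|z|,
\tag{20}
$$
*where $C$ depends only on $t$. The sector in (i) cannot be enlarged.*

*Proof.* Given (i), condition (ii) is equivalent to $f\in\mathfrak D_t$ by Proposition 3.2 and Section 2.3. The last assertion follows from Example 4.3. It remains to derive (i) and (20) from $f\in\mathfrak D_t$.

Let $\psi$ be a smooth probability density with compact support in $(0,\infty)$ and mean one. The convex function $g$ lies above an affine function. By Jensen's inequality it lies below $\int g(r\,\cdot)\psi(r)\,dr$. The latter is smooth and belongs to $\widetilde{\mathfrak D}_t$, so Lemma 5.1 shows that $g$ grows at most polynomially at $0$ and $\infty$.

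The functions $g_\delta$ in (5) are therefore regular, lie in $\widetilde{\mathfrak D}_t$, and converge pointwise to $g$. By convexity, $g_\delta(1)$, $g_\delta'(1)$ and $\int_{1/2}^2g_\delta''$ stay bounded as $\delta\downarrow0$. By (18), so does $g_\delta''(1)$. Lemma 5.2, applied to $g_\delta$ minus its tangent at $1$, shows that the family is locally bounded in $\Sigma_t$. By Vitali's theorem it converges locally uniformly to a holomorphic extension of $g$. This proves (i).

In the limit, Lemma 5.2 gives $|g(z)-g(1)-g'(1)(z-1)|\le Cg''(1)$ for $z\in\Sigma_t$ with $|z|=1$. Transposition maps the tangent of $g$ at $1$ to that of $f$, and $f''(1)=g''(1)$. This gives (20) for $r=1$, and dilation gives it for all $r$. ∎

## 6 Scalar criteria and consequences

### 6.1 When operator convexity is necessary

The new generators in Theorem 4.2 contain the singular power $x^{-\tau}$. We now show that a contribution of this size is unavoidable.

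**Theorem 6.1 (The critical curvature).** *Let $0<t<1$. If $f\in\mathfrak D_t$ is not operator convex, then*
$$
\inf_{x>0}x^{\tau+2}f''(x)>0\qquad\text{and}\qquad\liminf_{x\downarrow0}x^\tau f(x)>0 .
$$
*In particular, a function bounded above near zero belongs to $\mathfrak D_t$ if and only if it is operator convex.*

*Proof.* By Theorem 5.3, $f$ is smooth, and direct differentiation gives $h_p''(1)=p^{\tau+2}f''(p)$. Suppose that this tends to zero along a sequence $p_n$. By Lemma 5.1, $h_{p_n}$ minus its tangent at $1$ tends to zero locally uniformly.

For any projection $E$, take $P=E+p_n(I-E)$ in (3). Convexity in $\sigma$ shows that
$$
Y\longmapsto\operatorname{Tr}Eg(Y)+\operatorname{Tr}(I-E)h_{p_n}(Y)
$$
is convex. Subtracting the affine term and passing to the limit, we find that $\operatorname{Tr}Eg(Y)$ is convex. As $E$ is arbitrary, $g$ and $f$ are operator convex. This proves the first inequality.

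It follows that $f-cx^{-\tau}$ is convex for some $c>0$. It is then bounded below near zero, which gives the second inequality. ∎

**Corollary 6.2 (Power generators).** *Let $0<t<1$ and $\alpha\in\mathbb R\setminus\{0,1\}$. Then*
$$
\frac{x^\alpha}{\alpha(\alpha-1)}\in\mathfrak D_t\quad\Longleftrightarrow\quad-1\le\alpha\le2\ \ \text{or}\ \ \alpha=-\frac t{1-t}.
$$
*For $\alpha>2$, the geodesic Rényi divergence $(\alpha-1)^{-1}\log D^t_{x^\alpha}$ violates DPI for a channel on $\mathbb C^d$, for every $d\ge2$.*

*Proof.* Here $x^{\tau+2}f''(x)=x^{\tau+\alpha}$, whose infimum is zero unless $\alpha=-\tau$. The generator is operator convex exactly for $-1\le\alpha\le2$. The equivalence now follows from Theorem 6.1, identity (4), and the DPI for $\widetilde Q_a$ [2, 7].

Let $\alpha>2$, and take the qubit states $\rho=I/2$ and $\sigma=I/2+\varepsilon\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. For $0<\lambda\le1$, apply amplitude damping with survival probability $\eta=2\lambda/(1+\lambda)$. It sends $\rho$ to $(1+\lambda)^{-1}\operatorname{diag}(1,\lambda)$ and multiplies off-diagonal entries by $\sqrt\eta$. By homogeneity, the output value of $D^t_{x^\alpha}$ is
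$$
1+2\varepsilon^2z^a\mathcal G_g(z)+o(\varepsilon^2),\qquad z=\lambda^{1/a},
$$
where $\mathcal G_g$ is (19) with $g(y)=y^{1-\alpha}$ and $y=1$. The input value is the case $z=1$. As $z\downarrow0$,
$$
z^a\mathcal G_g(z)\ge z\,g^{[2]}(1,1,z)\sim z^{2-\alpha}\longrightarrow\infty .
$$
DPI therefore fails if we first choose $\lambda$ small and then $\varepsilon$ small. For $d>2$, append a common block on which the channel acts trivially, and normalize. ∎

### 6.2 The permitted perturbations

Estimate (20) provides converses to Theorem 4.2.

**Theorem 6.3 (Perturbation spaces).** *Let $k:(0,\infty)\to\mathbb R$.*

*(i) For $0<t<1/2$ there are $c_t,C_t>0$ with the following properties. If $k$ extends holomorphically to $\Sigma_t$ with $|z^\tau k(z)|\le c_t$, then $x^{-\tau}\pm k\in\mathfrak D_t$. Conversely, if both $x^{-\tau}\pm k$ lie in $\mathfrak D_t$, then $k$ extends holomorphically to $\Sigma_t$, and $|z^\tau(k-\ell)(z)|\le C_t$ there for some affine $\ell$.*

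*(ii) For $1/2<t<1$, if both $x^{-\tau}\pm k$ lie in $\mathfrak D_t$, then $k$ is a multiple of $x^{-\tau}$ plus an affine function. So in this range the term $x^{-\beta}$ cannot be omitted from Theorem 4.2.*

*(iii) Let $0<t<1$. Suppose that $k$ is given by a convergent power series in $x$ near $0$, and by one in $1/x$ near $\infty$. Then $k\in\mathfrak D_t-\mathfrak D_t$ if and only if $k$ extends to a bounded holomorphic function on $\Sigma_t$.*

*Proof.* We begin with an observation valid for every $t$. If $x^{-\tau}\pm k\in\mathfrak D_t$, then $k$ is holomorphic in $\Sigma_t$, and convexity gives $|k''|\le\tau(\tau+1)x^{-\tau-2}$. Integrating twice from infinity and subtracting an affine function, we may assume that
$$
|k(x)|\le x^{-\tau},\qquad|k'(x)|\le\tau x^{-\tau-1},\qquad x>0.
\tag{21}
$$

(i) Since $\tau<1$, the first assertion is Theorem 4.2 with $\beta=\tau$ and $c=1/2$. For the converse, apply (20) to $x^{-\tau}+k$ and use (21).

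(ii) Let $g$ be the transpose of $x^{-\tau}+k$, normalized as in (21). Then $g^{(j)}(y)=O(y^{a-j})$ for $j=0,1,2$, and $a>2$. With $E$ as in Lemma 5.2, take
$$
Y=\operatorname{diag}(\delta,1),\quad P=E+p(I-E),\quad Y'=\delta,\quad P'=1,\quad X=x\in\mathbb R^2 .
$$
Then $\mathcal G_g(1)$ is a nonnegative quadratic form in $x$. As $\delta\downarrow0$, the coefficient of $x_1^2$ tends to zero and that of $x_2^2$ stays bounded. The coefficient of $x_1x_2$ is $(g-h_p)^{[2]}(\delta,\delta,1)$, which tends to $g(1)-h_p(1)$. This limit must vanish. Hence $g(1)=p^ag(1/p)$ for all $p$, and $g=g(1)y^a$.

(iii) Let $k\in\mathfrak D_t-\mathfrak D_t$. By (20), $k$ is holomorphic in $\Sigma_t$ and bounded on each set $\Sigma_t\cap\{1/R\le|z|\le R\}$. Near $0$ and $\infty$ it agrees with its power series, so it is bounded throughout.

Conversely, fix an integer $n\ge\tau$. The functions $1,(x+1)^{-1},\dots,(x+n)^{-1}$ are operator convex and bounded on $\Sigma_t$. Solving a Vandermonde system, we subtract a real linear combination of them so that $k(z)=O(|z|^{-n-1})$ at infinity. The remainder satisfies (17) with $\beta=1/2$ and a large $c$. By Theorem 4.2 it lies in $\mathfrak D_t-\mathfrak D_t$. ∎

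**Example 6.4 (Oscillating generators).** Let $0<t<1/2$ and $\omega>0$, and put
$$
f(x)=x^{-\tau}\big(1+\varepsilon\cos(\omega\log x)\big).
$$
A dilation changes the sign of $\varepsilon$, and $\sup_{\Sigma_t}|\cos(\omega\log z)|=\cosh(\gamma\omega)$. By Theorem 6.3(i), the largest $\varepsilon$ for which DPI holds lies between
$$
\frac{c_t}{\cosh(\pi(1-t)\omega)}\qquad\text{and}\qquad\frac{C_t}{\cosh(\pi(1-t)\omega)}.
$$
Operator convexity requires $\operatorname{Im}f(-s+i0)\le0$ for $s>0$, by the representation [8, (2.2)]. At the points with $\omega\log s\in\pi\mathbb Z$, this forces $|\varepsilon|\le1/\cosh(\pi\omega)$. So the DPI threshold exceeds the operator-convexity threshold by a factor that grows exponentially in $\omega$.

**Corollary 6.5 (The cones are incomparable).** *For $0<s<t<1$, neither of $\mathfrak D_s$ and $\mathfrak D_t$ contains the other.*

*Proof.* The function $f_{t,\beta}$ of Example 4.3 has branch points inside $\Sigma_s$, so it is not in $\mathfrak D_s$. In the other direction, take $\beta<\min\{1,t/(1-t)\}$. Then $f_{s,\beta}$ is not operator convex, and $x^{t/(1-t)}f_{s,\beta}(x)\to0$ as $x\downarrow0$. By Theorem 6.1 it is not in $\mathfrak D_t$. ∎

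### 6.3 Equality and recovery

A channel is *sufficient* for $\{\rho,\sigma\}$ if a second channel recovers both states. In [5, Section 7], equality in (2) is identified with sufficiency for operator-convex generators whose representing measure has enough support. Jenčová [10] proved that, for any $a>1$, a channel preserves $\widetilde Q_a(\sigma\Vert\rho)$ if and only if it is sufficient for $\{\rho,\sigma\}$. Through (4), her theorem applies to the new generators.

**Corollary 6.6 (Petz sufficiency).** *Let $f$ be as in Theorem 4.2 with $c>0$, and suppose that (17) holds with $\varepsilon_0$ replaced by some $0<\varepsilon_1<\varepsilon_0$. Then equality holds in (2) if and only if $\Phi$ is sufficient for $\{\rho,\sigma\}$.*

*Proof.* Put $c'=c(1-\varepsilon_1/\varepsilon_0)>0$. Since $x^{-\beta}$ is operator convex, Theorem 4.2 gives $f-c'x^{-\tau}\in\mathfrak D_t$. The deficit in (2) is therefore at least
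$$
c'\big[\widetilde Q_a(\sigma\Vert\rho)-\widetilde Q_a(\Phi(\sigma)\Vert\Phi(\rho))\big]\ge0 .
$$
So equality implies sufficiency. The converse follows by applying (2) to the recovery channel. ∎

## 7 Discussion and outlook

For $0<t<1$, data processing of $D_f^t$ is governed by the sector $\Sigma_t$ and the power $x^{-t/(1-t)}$. If the curvature of $f$ is not bounded below by a positive multiple of the curvature of this power, then operator convexity is necessary and sufficient. Otherwise, the sandwiched term can compensate for singularities arbitrarily close to the sector or on its boundary. Our arguments use $0<\gamma<\pi$, and we make no claim about the endpoints $t=0$ and $t=1$.

### 7.1 Open problems

1. **A scalar description of the whole cone.** Condition (ii) of Theorem 5.3 is exact, but it ranges over matrices of all sizes. We have removed the matrices only in the cases of Section 6.
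2. **The midpoint.** Parts (i) and (ii) of Theorem 6.3 leave open which perturbations of $x^{-1}$ alone are allowed at $t=1/2$.
3. **Optimal constants.** We have not determined the best $\varepsilon_0$ in Theorem 4.2, or the exact threshold in Example 6.4.
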